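\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\Pr{\mathbb{P}}
\def\Ex{\mathbb{E}\,}
\def\Ind{\mathbb{I}}
\def\X{\mathcal{X}}
\def\F{\mathcal{F}}
\def\eps{\varepsilon}
\def\asvar{\sigma_{\rm as}^{2}(f)}
\def\hseq{\hat\theta_{n}^{\text{\rm reg-seq}}}
\def\htwo{\hat\theta_{n}^{\text{\rm two}}}
\def\Loss{\mathrm{Loss}}
\def\tc{\tau^{\circ}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\title{Mean square error bounds with a remainder of optimal order\\ for regenerative MCMC estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\L}atuszy\'nski, Miasojedow and Niemiro bounded the mean square error (MSE) of a Markov chain average stopped at the first regeneration after time $n$. Their theorem shows that MSE times expected cost exceeds the asymptotic variance by a relative amount of order at most $1/n$. We show that their bound is essentially attained, even with bounded tours. We then change the stopping rule by cutting $n$ at a uniformly random point. For the new estimator the relative excess is at most $110\rho_n$ once $\rho_n\le1/16$, where $\rho_n=\Ex\min(D/n,1)^2$ and $D$ is the stationary residual tour length. This is $o(1/n)$ under the assumptions of the earlier theorem and $O(1/n^2)$ if tour lengths have a third moment. The bound itself needs no moment of the tour length beyond the first. For every aperiodic law of tour lengths, a minimax lower bound shows that the order $\rho_n$ is optimal. Explicit versions are given under the Doeblin condition and under a geometric drift condition.
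\end{abstract}

\section{Introduction}\label{sec_intro}

Let $(X_i)_{i\ge0}$ be a Markov chain on $\X$ with stationary distribution $\pi$, simulated in order to estimate
\[
 \theta:=\pi f=\int_\X f(x)\,\pi({\rm d}x).
\]
Suppose that regeneration times $0=T_0<T_1<\cdots$ can be observed. They cut the trajectory into i.i.d.\ tours with lengths $\tau_k:=T_k-T_{k-1}$ and mean length $m:=\Ex\tau_1$. The regenerative-sequential estimator completes the tour in progress at time $n$:
\[
 R(n):=\min\{r:T_r>n\},\qquad
 \hseq:=\frac1{T_{R(n)}}\sum_{i=0}^{T_{R(n)}-1}f(X_i).
\]
Write $\asvar$ for the asymptotic variance and put $C_0:=\Ex\tau_1^2/m$. The main theorem of {\L}atuszy\'nski, Miasojedow and Niemiro \cite[Theorem 3.3]{LMN11}, see also \cite{LMN09}, states that
\begin{equation}\label{eq_old}
 \Ex(\hseq-\theta)^2\le\frac{\asvar}{n^2}\,\Ex T_{R(n)},\qquad \Ex T_{R(n)}\le n+C_0 .
\end{equation}
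In particular the MSE is at most $\asvar n^{-1}(1+C_0/n)$.

The leading term is asymptotically exact, so only the remainder can be improved. A longer run can always absorb the remainder, so the error has to be weighed against the cost, as in \cite{GW}. For an estimator $\hat\theta$ which uses $T$ steps of the chain, put
\[
 \Loss(\hat\theta):=\frac{\Ex(\hat\theta-\theta)^2\cdot\Ex T}{\asvar}-1 .
\]
Then \eqref{eq_old} gives $\Loss(\hseq)\le 2C_0/n+C_0^2/n^2$. We determine the smallest order of loss that can be guaranteed, and give a scheme which achieves it.

The scheme has two stages. Draw $U$ uniformly from $\{1,\dots,n\}$, independently of the chain. Simulate complete tours until their total length is at least $U$. Then simulate further complete tours until their total length is at least $n+1-U$. Formally,
\begin{equation}\label{eq_rule}
 R':=\min\{r:T_r\ge U\},\qquad R'':=\min\{r:T_r-T_{R'}\ge n+1-U\},
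\end{equation}
and the estimator is the ordinary average
\[
 \htwo:=\frac1{T^*}\sum_{i=0}^{T^*-1}f(X_i),\qquad T^*:=T_{R''}.
\]
Its only parameter is $n$. Let $D$ have the stationary residual law $\Pr(D=j)=\Pr(\tau_1>j)/m$, $j\ge0$. We prove that
\begin{equation}\label{eq_new}
 \Loss(\htwo)\le110\,\rho_n\quad\text{whenever}\quad \rho_n:=\Ex\min(D/n,1)^2\le1/16 .
\end{equation}
We always have $\rho_n\to0$, even if $C_0=\infty$. Moreover $\rho_n=o(1/n)$ if $C_0<\infty$, and $\rho_n\le\Ex\tau_1^3/(3mn^2)$. Under the assumptions of \eqref{eq_old}, the expected cost is $n+C_0+o(1)$ and the factor $1+C_0/n$ in the MSE bound becomes $1-C_0/n+o(1/n)$.

The estimator $\hseq$ goes back to Meketon and Heidelberger \cite{MH}, who showed that its bias is of order $n^{-2}$. Awad and Glynn \cite{AG} expanded its MSE to second order. These are asymptotic results for a fixed process. The analogue of \eqref{eq_old} for runs of fixed length is in \cite{LMN13} and contains further positive terms. Recent nonasymptotic work on regeneration \cite{Jer,BA} concerns deviation inequalities for bounded functions and does not identify the remainder of the MSE. To our knowledge \eqref{eq_old} is the best previous bound of its kind, apart from the slight sharpening \eqref{eq_old2} below.

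We take from \cite{LMN09,LMN11} the use of Wald's identities together with Lorden's inequality. Summing the overshoot over all levels is the device of Lorden \cite{Lor}, and inspecting a regenerative process at a uniform time is a classical way to approach stationarity \cite{Tho}. What we add is the rule \eqref{eq_rule}, in which each threshold is uniform while their sum is constant, and a lower estimate of the accuracy gained from the overshoots. The proof of \eqref{eq_old} discards this gain.

The paper is arranged as follows. Section \ref{sec_reg} fixes the setting. In Section \ref{sec_main} we show that no bound like \eqref{eq_new} holds for $\hseq$, and prove the main theorem for $\htwo$. Section \ref{sec_lower} contains the matching lower bound. Sections \ref{sec_doeblin} and \ref{sec_drift} express the remainder in terms of minorization and drift constants. The classical results we use are stated in the Appendix.

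\section{Regenerative Simulation}\label{sec_reg}

The space $\X$ is Polish, the transition kernel $P$ is $\pi$-irreducible, and $\pi|f|<\infty$. As in \cite{LMN11}, we assume a one step minorization.

\begin{ass}[Small Set]\label{as_small}
For some Borel set $J$ with $\pi(J)>0$, some $\beta>0$ and some probability measure $\nu$, we have $P(x,\cdot)\ge\beta\Ind(x\in J)\nu(\cdot)$ for all $x$.
\end{ass}

The splitting construction \cite{AN,Num} attaches to the chain indicators $\Gamma_i$. Given $X_i$ and the past, $\Gamma_i=1$ with probability $\beta\Ind(X_i\in J)$. In that case $X_{i+1}$ is drawn afresh from $\nu$ and $i+1$ is a regeneration time. See \cite{MTY} for how to recover the indicators in practice. We start from $X_0\sim\nu$ and put
\[
 \Xi_k(f):=\sum_{i=T_{k-1}}^{T_k-1}f(X_i),\qquad d_k:=\Xi_k(f)-\theta\tau_k,\qquad S_k:=d_1+\dots+d_k .
\]
The pairs $(\tau_k,d_k)$ are i.i.d.\ copies of a pair $(\tau,d)$. By Kac's theorem \cite[Theorem 10.0.1]{MT}, the mean occupation measure of a tour is $m\pi$, where $m=1/(\beta\pi(J))<\infty$. Hence $\Ex d=0$. Our only standing moment assumption is
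\[
 \sigma^2:=\asvar=\Ex d^2/m<\infty .
\]
We take $\sigma^2>0$, since otherwise both estimators are exact. We write $\Ex[Y;B]$ for $\Ex[Y\Ind(B)]$.

\begin{ex}\label{ex_chain}
Any integrable pair $(\tau,Y)$ with values in $\{1,2,\dots\}\times\mathbb R$ can occur as $(\tau_1,\Xi_1(f))$. Take states $(k,y,i)$ with $0\le i<k$, and let $\nu$ be the law of $(\tau,Y,0)$. The chain increases $i$ by one if $i<k-1$, and otherwise draws a new state from $\nu$. Put $J=\{i=k-1\}$, $\beta=1$ and $f(k,y,i)=y/k$.
\end{ex}

We will need the tour seen from a stationary instant. Let $(A,D,Z)$ be independent of the chain and of $U$, with law given by
\begin{equation}\label{eq_ADZ}
 \Ex\varphi(A,D,Z)=\frac1m\,\Ex\sum_{a=0}^{\tau-1}\varphi(a,\tau-1-a,d),\qquad\varphi\ge0 .
\end{equation}
Thus $A$ is the age of that tour, $D$ its residual length and $Z$ its centred sum. We have $\Pr(A=j)=\Pr(D=j)=\Pr(\tau>j)/m$, and
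\[
 \Ex D=\frac{C_0-1}2,\qquad C_*:=\Ex D^2\le\frac{\Ex\tau^3}{3m},
\]
where infinite values are allowed. For $n>0$ define
\[
 \gamma_n:=\Ex\min(D/n,1),\qquad \rho_n:=\Ex\min(D/n,1)^2,\qquad p_n:=\Pr(D\ge n).
\]
Then $p_n\le\rho_n\le\gamma_n$ and $\gamma_n^2\le\rho_n$. For integer $n$ also $\gamma_n/n\le\rho_n$, because $\min(D,n)$ is an integer.

By \eqref{eq_ADZ}, $\Pr(A=a,D\ge j)=\Pr(D=a+j)$. Summing over $j>i$ gives $\Ex[(D-i)_+;A=a]=\Pr(D>a+i)$. In particular,
\begin{equation}\label{eq_swap}
 \Ex[D\chi(A)]=\Ex\sum_{a=0}^{D-1}\chi(a),\qquad\chi\ge0,
\end{equation}
and for every integer $n\ge1$,
\begin{equation}\label{eq_three}
 \Ex[D;A<n]=n\gamma_n,\qquad \Ex[DA;A<n]\le\frac{n^2\rho_n}2,\qquad \Ex[(D-n)_+;A<n]\le np_n .
\end{equation}

\section{General results for sequential estimators}\label{sec_main}

\subsection{Results for $\hseq$}

The proof of \eqref{eq_old} replaces the denominator $T_{R(n)}$ by $n$. Using $T_{R(n)}\ge n+1$ instead, one gets
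\begin{equation}\label{eq_old2}
 \Loss(\hseq)\le\Big(1+\frac{C_0-1}{n+1}\Big)^2-1 .
\end{equation}
This version is sharp.

\begin{prop}\label{prop_sharp}
Let $a\ge2$ be an integer and $n$ a positive multiple of $a$. There are finite chains indexed by $\eps\in(0,1)$, with $\tau\le a$ and $|f|\le1$, such that as $\eps\to0$,
\[
 C_0\to a\qquad\text{and}\qquad \Loss(\hseq)\to\Big(1+\frac{a-1}{n+1}\Big)^2-1 .
\]
\end{prop}

\begin{proof}
In Example \ref{ex_chain} let $(\tau,Y)$ equal $(a,0)$, $(1,1)$ and $(1,-1)$ with probabilities $1-\eps$, $\eps/2$ and $\eps/2$. Then $\theta=0$ and $\sigma^2=\eps/m$. As $\eps\to0$ we have $m\to a$, $C_0\to a$ and $\Ex T_{R(n)}\to n+a$.

Put $k=n/a$. With probability $(k+1)\eps(1-\eps)^k$, exactly one of the first $k+1$ tours has length one. On this event $T_{R(n)}=n+1$ and $|\hseq|=1/(n+1)$. Hence
\[
 \liminf_{\eps\to0}\frac{\Ex(\hseq-\theta)^2}{\sigma^2}\ge\frac{(k+1)a}{(n+1)^2}=\frac{n+a}{(n+1)^2}.
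\]
Together with \eqref{eq_old2} this proves the claim.
\end{proof}

The chains here depend on $n$, so the proposition says nothing about a fixed chain as $n\to\infty$. It does show that upper bounds on the moments or tails of $\tau$ cannot guarantee a loss of order $o(1/n)$ for $\hseq$.

\subsection{Results for $\htwo$}

The following theorem is our main result.

\begin{thm}\label{th_main}
Let Assumption \ref{as_small} hold, and let $n\ge1$ be an integer with $\gamma_n\le1/4$. Then
\[
 (i)\qquad \Ex(\htwo-\theta)^2\le\frac{\asvar}{\Ex T^*}\big(1+21\rho_n+89\gamma_n^2\big)\le\frac{\asvar}{\Ex T^*}\big(1+110\rho_n\big)
\]
and
\[
 (ii)\qquad -n\rho_n\le\Ex T^*-(n+1+2n\gamma_n)\le4n\gamma_n^2 .
\]
If $n\ge10C_0$, then also
\[
 (iii)\qquad \Loss(\htwo)\le\frac{C_0-1}{n}\Big(\frac{14}9+\frac{24\,C_0}n\Big).
\]
\end{thm}

\begin{cor}\label{cor_main}
Let Assumption \ref{as_small} hold. If $C_0<\infty$, then as $n\to\infty$,
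\[
 \Ex(\htwo-\theta)^2\le\frac{\asvar}n\Big(1-\frac{C_0}n+o\Big(\frac1n\Big)\Big),\qquad \Ex T^*=n+C_0+o(1).
\]
If $C_*<\infty$, then for every integer $n\ge\max(1,4\sqrt{C_*})$,
\[
 \Ex(\htwo-\theta)^2\le\frac{\asvar}{n+C_0-C_*/n}\Big(1+\frac{110\,C_*}{n^2}\Big),\qquad
 \Ex T^*\le n+C_0+\frac{(C_0-1)^2}n .
\]
\end{cor}

\begin{rem}
Part (i) improves the order of the remainder. Part (iii) gives an improvement which is uniform over all chains with a given $C_0$. For $n\ge60C_0$ its right hand side is at most $2(C_0-1)/(n+1)$. This is strictly less than the bound \eqref{eq_old2}, except in the i.i.d.\ case $C_0=1$, where both bounds vanish. The numerical constants have not been optimized.
\end{rem}

For the proofs, fix $n$ and write $\gamma,\rho,p$ for $\gamma_n,\rho_n,p_n$. For integer $t$ put
\[
 N(t):=\min\{k\ge0:T_k\ge t\},\qquad \Delta(t):=T_{N(t)}-t,\qquad L(t):=m\,\Ex N(t).
\]
The stopping time $N(t)$ is bounded, and is zero for $t\le0$. For $t\ge0$, Wald's identities give
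\begin{equation}\label{eq_wald}
 L(t)=\Ex T_{N(t)}\ge t,\qquad \Ex S_{N(t)}=0,\qquad \Ex S_{N(t)}^2=\sigma^2L(t).
\end{equation}
We need three lemmas. The first describes the effect of a uniform threshold.

\begin{lem}\label{lem_avg}
For $t\ge1$ and measurable $\varphi\ge0$,
\[
 \sum_{s=1}^t\Ex\varphi\big(s,S_{N(s)},\Delta(s)\big)=m\,\Ex\sum_{k=0}^{N(t-A)-1}\varphi(T_k+A+1,\,S_k+Z,\,D).
\]
\end{lem}

\begin{proof}
Each integer $s\ge1$ has a unique representation $s=T_k+a+1$ with $k\ge0$ and $0\le a<\tau_{k+1}$. Then $S_{N(s)}=S_k+d_{k+1}$ and $\Delta(s)=\tau_{k+1}-1-a$. Also, $s\le t$ if and only if $T_k<t-a$, that is, $k<N(t-a)$. Sum over $(k,a)$, use the independence of $(\tau_{k+1},d_{k+1})$ and $(T_k,S_k)$, and apply \eqref{eq_ADZ}.
\end{proof}

In the next two lemmas we truncate tour lengths. Let $\tc_k:=\min(\tau_k,n)$, with partial sums $T_k^\circ$ and mean $m^\circ$. For $t\le n$, truncation does not change $N(t)$. From the law of $D$,
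\begin{equation}\label{eq_trunc}
 m^\circ=m(1-p),\qquad \Ex\tc(\tc-1)=2m\,\Ex[D;D<n]=2mn(\gamma-p).
\end{equation}
For $\gamma\le1/4$ we also have
\begin{equation}\label{eq_elem}
 2\gamma-p\le2\gamma-4\gamma p\le2\gamma(1-p)^2 .
\end{equation}

\begin{lem}\label{lem_L}
If $\gamma\le1/4$ and $1\le t\le n$, then $L(t)\le t+2n\gamma$.
\end{lem}

\begin{proof}
Lorden's inequality at level $t-1$ gives $m^\circ\Ex N(t)=\Ex T^\circ_{N(t)}\le t+\Ex\tc(\tc-1)/m^\circ$. By \eqref{eq_trunc} and \eqref{eq_elem},
\[
 L(t)\le\frac t{1-p}+\frac{2n(\gamma-p)}{(1-p)^2}\le t+n\,\frac{2\gamma-p-p^2}{(1-p)^2}\le t+2n\gamma .\qedhere
\]
\end{proof}

The last lemma is a lower bound for
\[
 G(t,x):=m\,\Ex\sum_{k=0}^{N(t)-1}(S_k+x)^2 .
\]
This function is nondecreasing in $t$ and vanishes for $t\le0$. Put
\[
 e:=\Ex[Z\mid A<n]=\frac{\Ex[d\,\tc]}{m^\circ},\qquad q:=\Ex[Z^2\mid A<n]=\frac{\Ex[d^2\tc]}{m^\circ}<\infty .
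\]

\begin{lem}\label{lem_G}
If $\gamma\le1/4$, $0\le t\le n$ and $x\in\mathbb R$, then
\[
 G(t,x)\ge\sigma^2\,\frac{t(t+1)}2+L(t)\Big(\frac{x^2}2-q-8n\gamma\sigma^2\Big).
\]
\end{lem}

\begin{proof}
Both sides vanish for $t=0$, so let $t\ge1$ and $N=N(t)$. Optional stopping gives $\Ex[S_k;N>k]=\Ex[S_N;N>k]$, and hence $\Ex\sum_{k<N}S_k=\Ex[NS_N]$. The bilinear Wald identity gives $\Ex[S_N(T_N^\circ-m^\circ N)]=\Ex N\;\Ex[d\,\tc]$. Since $\Ex S_N=0$, we obtain
\[
 m\,\Ex\sum_{k<N}S_k=L(t)(r-e),\qquad\text{where}\quad r:=\frac{\Ex[S_N(T^\circ_N-t)]}{m^\circ\,\Ex N}.
\]
Therefore
\begin{equation}\label{eq_Gquad}
 G(t,x)=G(t,0)+L(t)\big(x^2+2(r-e)x\big).
\end{equation}

To bound $e$ and $r$, note that $\Ex[d\,\tc]=\Ex[d(\tc-1)]$. Also $0\le T_N^\circ-t\le\tc_N-1$, so
\[
 \Ex(T_N^\circ-t)^2\le\Ex\sum_{k=1}^N(\tc_k-1)^2=\Ex N\;\Ex(\tc-1)^2 .
\]
The Cauchy--Schwarz inequality and \eqref{eq_wald}--\eqref{eq_elem} now yield
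\begin{equation}\label{eq_er}
 \max(e^2,r^2)\le\frac{m\sigma^2\,\Ex(\tc-1)^2}{(m^\circ)^2}\le\frac{2n(\gamma-p)\sigma^2}{(1-p)^2}\le2n\gamma\sigma^2 .
\end{equation}

Next apply Lemma \ref{lem_avg} to the square of the second argument. By \eqref{eq_wald}, the monotonicity of $G$ and $t\le n$,
\[
 \sigma^2\frac{t(t+1)}2\le\sum_{s=1}^t\Ex S_{N(s)}^2=\Ex G(t-A,Z)\le\Ex[G(t,Z);A<n]\le\Ex[G(t,Z)\mid A<n].
\]
The last expression equals $G(t,0)+L(t)(q+2(r-e)e)$. Eliminating $G(t,0)$ from \eqref{eq_Gquad} gives
\[
 G(t,x)\ge\sigma^2\frac{t(t+1)}2+L(t)\big(x^2+2(r-e)(x-e)-q\big).
\]
Finally, minimizing over $x$ and using \eqref{eq_er},
\[
 \frac{x^2}2+2(r-e)(x-e)\ge-2(r-e)^2-2(r-e)e=-2r(r-e)\ge-8n\gamma\sigma^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_main}]
Put $\ell:=n+1$, $H:=(n-A)_+$ and $h:=H/n$. The centred sums and overshoots of the two stages are
\[
 S':=S_{R'},\quad \Delta':=T_{R'}-U,\qquad S'':=S_{R''}-S_{R'},\quad \Delta'':=T_{R''}-T_{R'}-(\ell-U).
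\]
Given $U=s$, the pairs $(S',\Delta')$ and $(S'',\Delta'')$ are independent, with the laws of $(S_{N(s)},\Delta(s))$ and $(S_{N(\ell-s)},\Delta(\ell-s))$. They are exchangeable, because $U$ and $\ell-U$ have the same law. Moreover,
\[
 T^*=\ell+\Delta'+\Delta'',\qquad \htwo-\theta=\frac{S'+S''}{T^*},\qquad \Ex(S'+S'')^2=\sigma^2\,\Ex T^* .
\]

\emph{Step 1: the cost.} Lemma \ref{lem_avg} gives $\Ex\Delta'=\Ex[D\,L(H)]/n$. Thus
\begin{equation}\label{eq_z}
 \Ex T^*=\ell(1+z),\qquad z:=\frac{2}{n\ell}\,\Ex[D\,L(H)].
\end{equation}
On $\{A<n\}$ we have $n-A\le L(H)\le n-A+2n\gamma$ by Lemma \ref{lem_L}, and elsewhere $L(H)=0$. By \eqref{eq_three},
\[
 n\gamma-n\rho/2\le\Ex\Delta'\le n\gamma(1+2\gamma),
\]
which proves (ii). The same upper bound on $L(H)$ shows that
\begin{equation}\label{eq_zbounds}
 z\le2\gamma(1+2\gamma),\qquad 2z\le\Ex\Big[\frac{4D}\ell\,h\Big]+8\gamma^2 .
\end{equation}

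\emph{Step 2: keeping the random denominator.} Let $\psi(j):=1-(1+2j/\ell)^{-2}$ for $j\ge0$. This function is increasing and concave, with $\psi(0)=0$ and $\psi(\ell)=8/9$. Together with $1-2y\le(1+y)^{-2}\le1-2y+3y^2$ for $y\ge0$, this gives
\begin{equation}\label{eq_psi}
 0\le\frac{4j}\ell-\psi(j)\le\min\Big(\frac{12j^2}{n^2},\frac{4j}n\Big),\qquad\quad \psi(j)\ge\frac{8j}{9\ell}\quad\text{for }j\le\ell .
\end{equation}
By convexity of $y\mapsto y^{-2}$, we have $(\ell/T^*)^2\le1-\psi(\Delta')/2-\psi(\Delta'')/2$. Multiply by $(S'+S'')^2$ and take expectations. The two terms containing $\psi$ are equal by exchangeability, and $\Ex[S'S''\psi(\Delta')]=0$ by conditioning on $U$. Hence
\begin{equation}\label{eq_basic}
 1+\Loss(\htwo)\le(1+z)(1+z-g),\qquad g:=\frac{\Ex\big[\big((S')^2+(S'')^2\big)\psi(\Delta')\big]}{\sigma^2\ell}\ge0 .
\end{equation}
If $1/20\le\gamma\le1/4$, we drop $g$ and use \eqref{eq_zbounds} to get
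\[
 \Loss(\htwo)\le2z+z^2\le4\gamma+17\gamma^2\le97\gamma^2,
\]
which implies (i). So assume from now on that $\gamma\le1/20$. This covers (iii) too, since $\gamma\le C_0/(2n)$. We will show that $g$ is at least $2z$, up to a small error.

\emph{Step 3: a lower bound for $g$.} By Lemma \ref{lem_avg},
\[
 n\,\Ex[(S')^2\psi(\Delta')]=\Ex[\psi(D)\,G(H,Z)].
\]
For $t\ge0$ we have $\sum_{k<N(t)}(t-T_k)=\sum_{s=1}^tN(s)$, and the mean of this sum is at least $t(t+1)/(2m)$. So \eqref{eq_wald} and Lemma \ref{lem_avg} give
\begin{align*}
 n\,\Ex[(S'')^2\psi(\Delta')]&\ge\sigma^2\sum_{s=1}^n(\ell-s)\,\Ex\psi(\Delta(s))\\
 &=\sigma^2m\,\Ex\Big[\psi(D)\sum_{k<N(H)}(H-T_k)\Big]\ge\sigma^2\,\Ex\Big[\psi(D)\frac{H(H+1)}2\Big].
\end{align*}
Add the last two displays, apply Lemma \ref{lem_G}, and use $H(H+1)\ge n\ell h^2$. With $w:=\psi(D)L(H)$, the result is
\begin{equation}\label{eq_g1}
 \sigma^2n\ell\,g\ge\sigma^2n\ell\,\Ex[\psi(D)h^2]+\Big(\frac12\Ex[wZ^2]-q\,\Ex w\Big)-8n\gamma\sigma^2\,\Ex w .
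\end{equation}

The quantity $q$ is large when long tours carry most of the variance. The term $\Ex[wZ^2]$ compensates for this. Indeed, for a tour with $\tc=k$, the properties of $\psi$ and $L(t)\ge t$ give
\begin{align*}
 \sum_{a=0}^{k-1}\psi(\tau-1-a)L(n-a)&\ge\frac8{9\ell}\sum_{a=0}^{k-1}(k-1-a)(n-a)\\
 &=\frac8{9\ell}\cdot\frac{k(k-1)}2\Big(n-\frac{k-2}3\Big)\ge\frac8{27}\,k(k-1),
\end{align*}
where the last step uses $k\le n$. Put $\omega:=\Ex w/(1-p)$, so that $q\,\Ex w=\omega\,\Ex[d^2\tc]/m$. By \eqref{eq_ADZ}, and minimizing a quadratic in $\tc-1$,
\[
 \frac12\Ex[wZ^2]-q\,\Ex w\ge\frac1m\Ex\Big[d^2\Big(\frac4{27}(\tc-1)^2-\omega\tc\Big)\Big]\ge-\sigma^2\Big(\omega+\frac{27}{16}\omega^2\Big).
\]
Since $p\le\gamma\le1/20$, relations \eqref{eq_z}--\eqref{eq_psi} give
\[
 z\le2.2\gamma,\qquad \Ex w\le2nz\le4.4\,n\gamma,\qquad \omega\le4.64\,n\gamma .
\]
As $\frac{27}{16}(4.64)^2+8\cdot4.4<71.6$, inequality \eqref{eq_g1} implies
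\[
 g\ge\Ex[\psi(D)h^2]-4.64\,\gamma/n-71.6\,\gamma^2 .
\]
Comparing with \eqref{eq_zbounds}, we get $g\ge2z-\delta$, where
\[
 \delta:=\Lambda+4.64\,\gamma/n+79.6\,\gamma^2,\qquad \Lambda:=\Ex\Big[\frac{4D}\ell\,h-\psi(D)h^2\Big]\ge0 .
\]
Now \eqref{eq_basic} gives
\begin{equation}\label{eq_loss}
 \Loss(\htwo)\le(1+z)(1-z+\delta)-1\le(1+2.2\gamma)\,\delta .
\end{equation}

\emph{Step 4: proof of (i).} Write the integrand of $\Lambda$ as $\frac{4D}\ell h(1-h)+(\frac{4D}\ell-\psi(D))h^2$. It vanishes unless $A<n$, and then $1-h=A/n$. By \eqref{eq_psi} and \eqref{eq_three},
\begin{align*}
 \Lambda&\le\frac4{n^2}\Ex[DA;A<n]+\frac{12}{n^2}\Ex[D^2;D<n]+4p+\frac4n\Ex[(D-n)_+;A<n]\\
 &\le2\rho+12(\rho-p)+8p\le14\rho .
\end{align*}
Since $\gamma/n\le\rho$, the right hand side of \eqref{eq_loss} is at most $1.11\,(18.64\rho+79.6\gamma^2)\le21\rho+89\gamma^2$.

\emph{Step 5: proof of (iii).} By \eqref{eq_psi} and $h^2\ge2h-1$, the integrand of $\Lambda$ is at most
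\[
 \frac{4D}\ell\Big(h-\frac29h^2\,\Ind(D\le n)\Big)\le\frac{4D}\ell\Big(\frac79+\frac29\Ind(D>n)-\frac59(1-h)\Big).
\]
By \eqref{eq_swap}, $\Ex[D(1-h)]=\Ex\sum_{a<D}\min(a/n,1)\ge\frac12\Ex[D;D>n]$. Therefore
\[
 \Lambda\le\frac{28}{9n}\,\Ex D=\frac{14}9\cdot\frac{C_0-1}n .
\]
Put $c:=C_0/n\le1/10$. Substituting $\gamma\le(C_0-1)/(2n)$ in \eqref{eq_loss}, we obtain
\[
 \Loss(\htwo)\le\frac{C_0-1}n\,(1+1.1c)\Big(\frac{14}9+20c\Big)\le\frac{C_0-1}n\Big(\frac{14}9+24c\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_main}]
If $C_0<\infty$, dominated convergence gives $2n\gamma_n\to C_0-1$ and $n\rho_n\to0$. The first claim then follows from (i) and (ii).

For the second, $\gamma_n^2\le\rho_n\le C_*/n^2\le1/16$ and $2n\gamma_n\le C_0-1$. The function $2x-x^2/n$ decreases for $x\ge n$, so
\[
 2n\gamma_n-n\rho_n\ge\Ex[2D-D^2/n]=C_0-1-C_*/n .
\]
Insert these bounds in (i) and (ii).
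\end{proof}

\section{A lower bound}\label{sec_lower}

We now show that $\rho_n$ is the right order for each aperiodic law of tour lengths. Fix a law $F$ on $\{1,2,\dots\}$ with finite mean $m$, whose support has greatest common divisor one. In Example \ref{ex_chain} take $\tau\sim F$ and $Y=\sqrt\tau\,\zeta$, with $\zeta$ an independent standard normal variable, and add an unknown constant $\theta$ to $f$. Then
\begin{equation}\label{eq_model}
 \Xi_k(f)=\theta\tau_k+\sqrt{\tau_k}\,\zeta_k,\qquad \pi f=\theta,\qquad \asvar=1 .
\end{equation}
Let $\F_k$ be generated by $(\tau_j,\Xi_j(f))_{j\le k}$ and by an independent randomization. A \emph{regenerative scheme} is an $(\F_k)$-stopping time $R\ge1$ together with an $\F_R$-measurable estimator $\hat\theta$. Its cost is $T_R$. The scheme may depend on $F$, and $\hat\theta$ need not be an average.

\begin{thm}\label{th_lower}
There is $b_0=b_0(F)$ such that, for every real $b\ge b_0$, every regenerative scheme in the model \eqref{eq_model} with $\sup_\theta\mathbb E_\theta T_R\le b$ satisfies
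\[
 \sup_\theta\mathbb E_\theta(\hat\theta-\theta)^2\ge\frac{\asvar}b\Big(1+\frac{\rho_b}{25}\Big).
\]
\end{thm}

\begin{rem}
Take $b=\Ex T^*$. Then $b/n\to1$ and $\rho_b\ge(n/b)^2\rho_n$. For large $n$, the smallest worst-case loss at this budget therefore lies between $\rho_n/26$ and $110\rho_n$, and $\htwo$ meets the upper bound without knowing $F$. For example, if $\Pr(\tau>j)\asymp j^{-\alpha}$, the optimal loss has order $n^{1-\alpha}$ for $1<\alpha<3$, order $n^{-2}\log n$ for $\alpha=3$, and order $n^{-2}$ for $\alpha>3$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{th_lower}]
We begin with the usual Bayes argument for sequential estimation of a normal mean, cf.\ \cite{Wol}. Give $\theta$ the prior $\mathcal N(0,v)$, let $\Ex$ refer to the joint law, and write $T=T_R$. Then $\Ex T\le b$, and $\tau_{k+1}$ is still independent of $\F_k$. The posterior variance given $\F_R$ is $1/(T+1/v)\ge1/T-1/v$. Put $\phi(x):=(x-b)^2/(bx)$. Since $b/x=2-x/b+\phi(x)$,
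\[
 b\,\sup_\theta\mathbb E_\theta(\hat\theta-\theta)^2\ge1+\Ex\phi(T)-b/v .
\]
We will let $v\to\infty$. It thus suffices to prove $\Ex\phi(T)\ge\rho_b/25$ for all $b\ge b_0$, with $b_0$ depending only on $F$. We may assume that $\Ex\phi(T)\le\rho_b$.

Let $u_j$ be the probability that $j$ is a regeneration time. By the renewal theorem, for large $b$ we have $u_j\ge0.9/m$ for all $j\ge b/4$. We split according to the starting point $j$ and the length $x$ of the tour which covers $b$. The events used below are therefore disjoint. Note that $\phi$ decreases on $(0,b]$ and increases on $[b,\infty)$.

First let $2\le x\le b$. There are at least $\lfloor x/2\rfloor\ge x/3$ integers $j$ with $x/4\le b-j\le3x/4$. For each of them, a tour of length $x$ starts at $j$ with probability $u_j\Pr(\tau=x)$. On that event $|T-b|\ge x/4$, because $T$ is a regeneration time. Hence $\phi(T)\ge\phi(b+x/4)\ge x^2/(20b^2)$. These events contribute to $\Ex\phi(T)$ at least
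\begin{equation}\label{eq_short}
 \frac{0.9}{60}\cdot\frac{\Ex[\tau^3;2\le\tau\le b]}{mb^2}.
\end{equation}

Next let $x>b$ and $b/2\le j<b$. Consider the event that $T>j$ and a tour of length $x$ starts at $j$. Since $\{T_k=j,R>k\}\in\F_k$, its probability is at least $(u_j-\Pr(T\le j))\Pr(\tau=x)$. On it, $\phi(T)\ge\phi(x+b/2)\ge x/(6b)$. Because $(b-T)_+^2\le b^2\phi(T)$,
\[
 \sum_{j<b}\Pr(T\le j)\le1+\Ex(b-T)_+\le1+b\sqrt{\rho_b}.
\]
As $\rho_b\to0$, for $b$ large in terms of $F$ alone we get
\[
 \sum_{b/2\le j<b}\big(u_j-\Pr(T\le j)\big)\ge\frac{0.9}m\Big(\frac b2-1\Big)-1-b\sqrt{\rho_b}\ge\frac b{4m}.
\]
So these events contribute at least
\begin{equation}\label{eq_long}
 \frac{\Ex[\tau;\tau>b]}{24m}.
\end{equation}

On the other hand, \eqref{eq_ADZ} gives
\[
 \rho_b\le\frac{\Ex[\tau^3;2\le\tau\le b]}{3mb^2}+\frac{\Ex[\tau;\tau>b]}m .
\]
The sum of \eqref{eq_short} and \eqref{eq_long} is therefore at least $\rho_b/25$.
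\end{proof}

\section{Doeblin Chains}\label{sec_doeblin}

Suppose that Assumption \ref{as_small} holds with $J=\X$. Tour lengths are then geometric. Each of $D$, $\Delta'$ and $\Delta''$ equals $j\ge0$ with probability $\beta(1-\beta)^j$. Hence $\gamma_n\le1/(n\beta)$ and $\rho_n\le2/(n\beta)^2$, and the expected cost is exactly $n+2/\beta-1=n+C_0$. Theorem \ref{th_main}(i) gives the following.

\begin{cor}
If $P(x,\cdot)\ge\beta\nu(\cdot)$ for all $x$, and $n\ge4/\beta$, then
\[
 \Ex(\htwo-\theta)^2\le\frac{\asvar}{n+2/\beta-1}\Big(1+\frac{131}{(n\beta)^2}\Big).
\]
\end{cor}

For comparison, insert the exact value $\Ex T_{R(n)}=n+1/\beta$ in \eqref{eq_old}. The resulting bound on the loss is $2/(n\beta)+1/(n\beta)^2$. Ours is smaller once $n\beta$, which is roughly the number of tours, exceeds $65$. At $n\beta=1000$ the two bounds are about $2.0\cdot10^{-3}$ and $1.3\cdot10^{-4}$.

\section{A Geometric Drift Condition}\label{sec_drift}

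We use the same drift condition as \cite{LMN11}, with the set $J$ of Assumption \ref{as_small}.

\begin{ass}[Drift]\label{as_drift}
For some $V:\X\to[1,\infty)$, $0\le\lambda<1$ and $K<\infty$, we have $PV\le\lambda V$ outside $J$ and $PV\le K$ on $J$.
\end{ass}

Under this assumption $\pi V\le(K-\lambda)/(1-\lambda)$ \cite[Proposition 4.5]{LMN13}. Explicit bounds on $\asvar$, for $f/V^{1/2}$ bounded, are given in \cite[Theorem 4.2]{LMN13}. It remains to bound $C_*$.

\begin{thm}
Under Assumptions \ref{as_small} and \ref{as_drift},
\[
 C_*\le M:=\frac{2(1+K/\beta)(\pi V+K/\beta)}{(1-\lambda)^2}.
\]
Consequently $\Loss(\htwo)\le110M/n^2$ for all $n\ge4\sqrt M$.
\end{thm}

\begin{proof}
Let $\kappa:=\min\{i\ge0:\Gamma_i=1\}$. By Kac's theorem and the Markov property, $\Pr_\pi(\kappa=j)=\Pr(\tau>j)/m$. Thus $C_*=\mathbb E_\pi\kappa^2$. The numbers $v_i:=\mathbb E_x[V(X_i);\kappa\ge i]$ satisfy
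\[
 v_{i+1}\le\lambda v_i+K\,\Pr_x(X_i\in J,\kappa\ge i)=\lambda v_i+\frac K\beta\,\Pr_x(\kappa=i).
\]
Iterating and summing, and using $V\ge1$, we get
\[
 \mathbb E_x(\kappa+1)\le\sum_{i\ge0}v_i\le\frac{V(x)+K/\beta}{1-\lambda}\le\frac{1+K/\beta}{1-\lambda}\,V(x).
\]
Since $\kappa^2\le2\sum_{i=0}^\kappa(\kappa-i+1)$, the Markov property at time $i$ gives
\[
 \mathbb E_x\kappa^2\le2\,\frac{1+K/\beta}{1-\lambda}\sum_{i\ge0}v_i\le\frac{2(1+K/\beta)(V(x)+K/\beta)}{(1-\lambda)^2}.
\]
Integrating with respect to $\pi$ gives $C_*\le M$. The bound on the loss follows from Theorem \ref{th_main}(i), because $\gamma_n^2\le\rho_n\le M/n^2$.
\end{proof}

\section*{Appendix}

We state the classical results used above. Let $(\eta_k,\xi_k)$ be i.i.d.\ pairs adapted to a filtration $(\F_k)$, with the $k$th pair independent of $\F_{k-1}$. Let $N$ be a bounded stopping time.

\begin{description}
\item[Wald's identities] \cite[Section 5.3]{CT}. If $\Ex|\eta_1|<\infty$, then $\Ex\sum_{k\le N}\eta_k=\Ex N\;\Ex\eta_1$. If $\eta_1$ and $\xi_1$ are centred and square integrable, then
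\[
 \Ex\Big[\sum_{k\le N}\eta_k\sum_{k\le N}\xi_k\Big]=\Ex N\;\Ex[\eta_1\xi_1].
\]
This bilinear form follows from the usual case $\xi_k=\eta_k$ by polarization.

\item[Lorden's inequality] \cite[Theorem 1]{Lor}. Suppose that $\eta_1>0$ and $\Ex\eta_1^2<\infty$. For every $b\ge0$, the first partial sum $\eta_1+\dots+\eta_k$ which exceeds $b$ has mean at most $b+\Ex\eta_1^2/\Ex\eta_1$.

\item[Renewal theorem] \cite[Chapter XIII]{Fel}. If the support of $\tau$ has greatest common divisor one, then $\Pr(T_k=j\text{ for some }k)\to1/m$ as $j\to\infty$.
\end{description}

\end{document}
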